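# Deep Convolutional Neural Networks with Zero-Padding: From Representation to Gradient Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—One-channel convolutional networks with zero-padding and pooling can represent every deep fully connected network (DFCN) with a comparable number of parameters. We prove that they can also reproduce its training. For each ReLU DFCN with $N$ parameters we give a one-channel network with three-tap filters and $O(N)$ parameters, together with an explicit data-independent initialization built from the real factors of $1+z^{2L}$. Stochastic gradient descent (SGD), applied to all its parameters with one step size, follows the SGD trajectory of the DFCN step by step on the same samples. With Gaussian gradient noise, the two runs can be coupled to compute identical functions at every step with high probability, using polynomially bounded weights and inverse step size. We deduce a feature learning guarantee and strong universal consistency for convolutional networks trained by SGD. We also show that a stack of independent random filters is exponentially ill-conditioned.

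**Index Terms**—Deep learning, deep convolutional neural network, zero-padding, pooling, gradient descent, learning theory

## 1 Introduction

A theory of a network architecture has to say which functions the architecture contains and which of them training can find. For deep convolutional neural networks (DCNNs) with one channel, the first question is well understood. Zhou [2], [3] observed that stacking convolutions multiplies polynomials, so that a long filter, and after downsampling a dense matrix, can be factored into short filters. Han, Liu, Lin and Zhou [1] developed this into a comparison of architectures. Their expansive DCNN (eDCNN) uses zero-padding, location-based pooling and one shared bias per layer. It represents any DFCN with a comparable number of parameters, and empirical risk minimization (ERM) over it is universally consistent. Related consistency results and rates for ERM appear in [4]–[6].

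These results leave the second question open. Their filters are obtained from the roots of a polynomial that encodes the target, and their estimators are exact minimizers of a nonconvex risk. There are good reasons to doubt that gradient descent can do as well. A single $n\times d$ matrix is replaced by a stack of order $nd$ layers. Such stacks have non-global local minima even without activations [7]. Moreover, the biases that keep the ReLUs linear in [1] grow exponentially with depth. Convolutional networks are known to learn particular tasks from fewer samples than DFCNs [8], but the general assertion that eDCNN is never worse than DFCN has been a statement about representation only. We therefore consider three problems.

⋄ (P1): Which initializations make a stack of short filters as well conditioned as a dense matrix?

⋄ (P2): Can an eDCNN, with a ReLU and a trainable bias in every layer, reproduce the training of a DFCN?

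⋄ (P3): Can learning guarantees for eDCNN be attained by SGD instead of ERM?

Our contributions are as follows.

• **Initialization.** At the real quadratic factors of $1+z^{2L}$, the derivative of the dense matrix with respect to the filters is a cosine transform with orthogonal rows of equal length. Conversely, polynomial conditioning forces many filters to nearly vanish on the unit circle.

• **Training.** Near this initialization, an eDCNN with $O(N)$ parameters is an almost isometric reparametrization of the DFCN (Theorem 1). Its SGD trajectory follows that of the DFCN, for any depth and widths, any smooth loss and arbitrary data (Theorems 2 and 3).

• **Learning.** Guarantees for SGD on DFCNs transfer to eDCNNs with the same numbers of samples and steps, also outside the kernel regime (Corollary 2). One pass of SGD gives a strongly universally consistent eDCNN (Theorem 4).

Section 2 defines the networks and reviews related work. Section 3 studies the initialization, and Section 4 builds two blocks from pooling and zero-padding. Sections 5 and 6 contain the theorems on training and learning, and Section 7 concludes. All proofs are in the Appendix.

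## 2 Deep Convolutional Neural Networks and Their Training

We identify a vector $(h_0,\dots,h_{D-1})$ with the polynomial $\sum_i h_iz^i$ and write $[P]_r$ for the coefficient of $z^r$ in $P$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|P\|_1$ is the sum of the absolute values of the coefficients. The letter $C$ denotes absolute constants unless stated otherwise.

Filters have three taps, as in the simulations of [1]. The zero-padded convolution $w*h\in\mathbb R^{D+2}$ is the product $w(z)h(z)$. Let $\sigma(u)=\max\{u,0\}$. An **eDCNN** is a composition of *restricted layers* and *pooling layers*,

$$h\mapsto\sigma(w*h+b\mathbf 1),\quad b\in\mathbb R,\qquad\qquad h\mapsto\sigma\big(S(w*h)+\beta\big),\quad\beta\in\mathbb R^n,$$

followed by an inner product with a readout vector. The location-based pooling $S$ keeps $n$ equally spaced entries at fixed positions. We write $F(\psi;x)$ for the output, where $\psi$ collects all filters, biases and the readout.

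We treat two input formats. A *raw* input $x\in[0,1]^d$ is fed to the network directly. A *padded* input $x\in\mathbb R^d$ is fed as $(0^M,x,0^M)$, with $M$ fixed by the architecture. Throughout, $\mathcal X$ is a bounded set of inputs that contains the training inputs.

A **DFCN** with widths $d_0=d,d_1,\dots,d_J$ is

$$h_0=x,\qquad h_i=\sigma(W_ih_{i-1}+\beta_i),\qquad f(\theta;x)=a\cdot h_J,$$

where $\theta=(W_1,\beta_1,\dots,W_J,\beta_J,a)\in\mathbb R^N$. We call $x$ *$R$-admissible* for $\theta$ if $\|h_i\|_\infty\le R$ for $0\le i<J$.

Gradients are those of backpropagation with $\sigma'(0)=0$. Equivalently, one *freezes* each ReLU as the identity or as zero, according to whether its argument is positive, and differentiates the resulting polynomial in the parameters.

Fix a loss $\ell(u,y)$ that is twice continuously differentiable in $u$, and finite batches $\mathcal B_0,\mathcal B_1,\dots$ of samples. Random batches are handled by conditioning. Let $G_t(\theta)$ and $G_t^F(\psi)$ be the gradients of the average loss on $\mathcal B_t$ for the two networks. The DFCN is trained by

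$$\theta_0=\Gamma\bar\theta,\qquad\theta_{t+1}=\theta_t-\eta\,\Gamma^2G_t(\theta_t).\tag{1}$$

The diagonal matrix $\Gamma$ multiplies $W_i$, $\beta_i$ and $a$ by nonnegative numbers $\alpha_i$, $\gamma_i$ and $\alpha_{J+1}$. Plain SGD is the case $\Gamma=I$. Other choices give layerwise step sizes and the usual width-dependent scalings, and $\gamma_i=0$ gives networks without biases.

The closest work on training concerns linear convolutional networks: their critical points [7], the geometry of their gradient flow [9], and its convergence [10]. The dynamical isometry of [11] concerns the input-output Jacobian of networks with many channels, whereas ours concerns the Jacobian with respect to the filters. Abbe and Sandon [12] design networks on which SGD emulates any efficient learning algorithm with polynomial overhead. Here the layer type is prescribed and the overhead in parameters is constant.

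We borrow three ideas. The first is linearization by rescaling, from lazy training [13], which we apply to the factorization but not to the simulated network. The second is the frequency-sampling structure for digital filters [14]. The third is Bruun's recursive factorization [15].

## 3 The Power of the Unit Circle in Initialization

This section answers (P1). Let $L\ge4$ be a power of two. Then

$$1+z^{2L}=\prod_{j=1}^Lc_j(z),\qquad c_j(z)=1-2\cos\varphi_j\,z+z^2,$$

where $\varphi_1,\dots,\varphi_L$ are the odd multiples of $\pi/(2L)$ in $(0,\pi)$. Convolutions commute, so we may choose their order.

**Proposition 1.** *(i) The $c_j$ can be ordered so that every product of consecutive ones has $\ell^1$ norm at most $L^4$.*

*(ii) Let $P=w_1\cdots w_{L+1}$ and $3\le r\le L-1$. At $(w_1,\dots,w_{L+1})=(c_1,\dots,c_L,1-z^2)$, the coefficient $[P]_r$ and its derivatives with respect to $w_{L+1}$ vanish. Its derivative with respect to tap $k\in\{0,1,2\}$ of $w_j$, $j\le L$, is $\sqrt{6L}\,V_{r,(j,k)}$, where*

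$$V_{r,(j,k)}=\frac{2\cos((r-k)\varphi_j)}{\sqrt{6L}},\qquad VV^T=I.$$

We use this order from now on. To first order, a gradient step on the short filters is therefore a gradient step on $L-3$ free coefficients.

The next result shows that zeros near the unit circle cannot be avoided. For arbitrary three-tap filters $w_1,\dots,w_L$, let $\mathcal J$ be the Jacobian of $N_0$ consecutive coefficients of their product. Its columns may be rescaled arbitrarily, which allows a separate step size for each tap. Let $s_1\ge s_2\ge\cdots$ be its singular values, continued by zeros, and put

$$\nu(\delta)=\#\Big\{j:\ \min_{|z|=1}|w_j(z)|\le\delta\|w_j\|_1\Big\}.$$

**Proposition 2.** *For $0<\delta<1$ and every integer $m\ge1$,*

$$s_{3\nu(\delta)+12m+10}\le2\sqrt{N_0}\,e^{-2\delta m}s_1.$$

**Corollary 1.** *The following hold for all large $N_0$.*

*(i) If $s_{N_0}\ge N_0^{-c}s_1>0$, then $\nu(C_c\log N_0/N_0)\ge N_0/6-3$, where $C_c$ depends only on $c$.*

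*(ii) Let $L\le\Lambda N_0$ and draw the filters independently from a fixed density on $\mathbb R^3$. There is $c>0$, depending only on $\Lambda$ and the density, such that with probability at least $1-e^{-cN_0}$ we have $s_{N_0}\le e^{-cN_0}s_1$ at every point within distance $c\sqrt{N_0}$ of the drawn filters.*

## 4 The Roles of Pooling and Zero-Padding

Proposition 1 concerns linear layers. In an eDCNN, a positive background is needed to keep the ReLUs active, and this background has its own gradient. Zero-padding also creates boundary effects (see [16]). Either could dominate the gradient of the signal. The two blocks below remove both effects.

Let $R\ge3$ and $\varepsilon=R^{-C_0}$, where the large absolute constant $C_0$ is fixed last. The parameters of a block are its base values plus $\varepsilon\xi$. For a polynomial map $p(\xi)$, we write $p=O(\varepsilon^\kappa)$ if

$$\|p(\xi)\|\le R^C\varepsilon^\kappa\quad\text{for all complex }\xi\text{ with }\|\xi\|\le2R,$$

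with $C$ independent of $C_0$. By Cauchy's estimate, the same bound then holds for $Dp$ on $\|\xi\|\le R$. All dimensions are polynomial in $R$, so the choice of norm does not matter.

**The cosine block.** Let $d\le R$, $nd\le3R$, $\alpha,\gamma\in[R^{-4},R]$ and $R^6<K\le R^7$. Let $L$ be the least power of two with $L\ge nd+3$, and put

$$\lambda=\varepsilon/\gamma,\qquad A=\alpha/(\gamma\sqrt{6L}),\qquad B_0=4L^4R.$$

The block starts with $L$ restricted layers with base filters $c_1,\dots,c_L$ and base biases

$$b_1=B_0,\qquad b_j=B_0-c_j(1)B_0\quad(1<j<L),\qquad b_L=\sqrt\varepsilon-c_L(1)B_0.$$

It ends with a pooling layer with base filter $A(1-z^2)$ and base bias $\lambda K\mathbf 1$, which keeps the positions $2L+kd+2$, $1\le k\le n$.

Let $\xi_w$ and $\xi_\beta$ be the parts of $\xi$ that belong to the first $L$ filters and to the pooling bias. Define the $n\times d$ matrix $\mathcal V\xi_w$ by

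$$(\mathcal V\xi_w)_{k,i}=(V\xi_w)_{kd+2-i},\qquad1\le k\le n,\quad0\le i<d.$$

The indices $kd+2-i$ run once through $3,\dots,nd+2$. Hence $\mathcal V$ has orthonormal rows.

**Lemma 1.** *There are polynomial maps $\widetilde W=\alpha\mathcal V\xi_w+O(\varepsilon)$ and $\tilde\beta=\gamma\xi_\beta+O(\sqrt\varepsilon)$ with the following property. For real $\|\xi\|\le R$ and $\|g\|_\infty\le R$, the cosine block maps $(0^{2L},g,0^{2L})$ to*

$$\lambda(v+K\mathbf 1),\qquad v=\widetilde Wg+\tilde\beta,\qquad\|v\|_\infty\le R^6.$$

*Every unit on which the output depends has a positive preactivation.*

The filter $1-z^2$ serves two purposes. It makes the Jacobian orthogonal, and it annihilates the constant background. The zero margins keep the boundary away from the pooled positions. The second block creates such margins using only restricted layers.

**The padding block.** Let $n\le R$, $2\le M\le15R$, $K=M+R^6$ and $0<\lambda\le1\le\mu$. The block has $M$ restricted layers with

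$$\text{base filters }\ z/\lambda,\ z,\dots,z,\ \mu z,\qquad\text{base biases }-1,\dots,-1,\ -\mu(R^6+1).$$

**Lemma 2.** *There are polynomial maps $Q=I+O(\varepsilon)$ and $e=O(\varepsilon)$ with the following property. For real $\|\xi\|\le R$ and $v\in\mathbb R^n$ with $\|v\|_\infty\le R^6$, the padding block maps $\lambda(v+K\mathbf 1)$ to*

$$\big(0^M,\ \mu\,\sigma(Qv+e),\ 0^M\big).$$

*The $n$ central preactivations of the last layer are $\mu(Qv+e)$. Every other preactivation is nonzero, with a sign independent of $\xi$ and $v$.*

## 5 Performance of eDCNN in Training

Alternating the two blocks gives our main structural result.

**Theorem 1.** *Fix a DFCN architecture with $N$ parameters and $J$ hidden layers, and either input format. There are an eDCNN architecture with $N'\le CN$ parameters and $J$ pooling layers, and an $N\times N'$ matrix $U$ with $UU^T=I$, with the following property.*

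*For every $R\ge N$ and every $\Gamma$ with $\|\Gamma\|\le R$, put $\varepsilon=R^{-C_0}$. There are an explicit $\psi^\circ$ with $\|\psi^\circ\|\le R^C$ and a polynomial map $\Phi:\mathbb R^{N'}\to\mathbb R^N$ such that, for $\|\xi\|\le R$,*

$$\|\Phi(\xi)-\Gamma U\xi\|\le R^{-2},\qquad\|D\Phi(\xi)-\Gamma U\|\le R^{-2}.\tag{2}$$

*If moreover $x$ is $R$-admissible for $\Phi(\xi)$, then*

$$F(\psi^\circ+\varepsilon\xi;x)=f(\Phi(\xi);x),\qquad\varepsilon\nabla F(\psi^\circ+\varepsilon\xi;x)=D\Phi(\xi)^T\nabla f(\Phi(\xi);x).\tag{3}$$

*For padded inputs, $N'\le24N+63J$.*

The identities (3) are exact, also at the kinks of the ReLU. We train the eDCNN by plain SGD on all its parameters:

$$\psi_0=\psi^\circ+\varepsilon U^T\bar\theta,\qquad\psi_{t+1}=\psi_t-\varepsilon^2\eta\,G_t^F(\psi_t).\tag{4}$$

Write $\psi_t=\psi^\circ+\varepsilon\xi_t$ and $\tilde\theta_t=\Phi(\xi_t)$. If $\|\xi_t\|\le R$ and the batch is $R$-admissible for $\tilde\theta_t$, then (3) gives

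$$\xi_{t+1}=\xi_t-\eta D\Phi(\xi_t)^TG_t(\tilde\theta_t).\tag{5}$$

If also $\|\xi_{t+1}\|\le R$, then integrating $D\Phi$ from $\xi_t$ to $\xi_{t+1}$ and using (2) gives

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta(\Gamma^2+E_t)G_t(\tilde\theta_t),\qquad\|E_t\|\le3/R.\tag{6}$$

Thus the eDCNN performs (1) with a slightly perturbed preconditioner. The factor $\varepsilon^2$ in (4) is offset by the gains of the padding blocks and costs no additional steps.

Call the run (1) *regular up to time $T$* if, for each $t<T$, no hidden preactivation of $\theta_t$ vanishes at an input of $\mathcal B_t$.

**Theorem 2.** *Suppose that (1) is regular up to time $T$. Then for all large $R$ the run (4) satisfies*

$$\max_{t\le T}\ \sup_{x\in\mathcal X}|F(\psi_t;x)-f(\theta_t;x)|\le C'/R,$$

*where $C'$ depends on the DFCN run and on $\mathcal X$, but not on $R$.*

Regularity is generic. Statements of this kind are known in nonsmooth optimization [17], and the following version suffices here.

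**Lemma 3.** *Let $\ell$ be real-analytic in $u$. Suppose that no hidden preactivation of $\theta_0$ vanishes at a training input, however the earlier layers are frozen. Then (1) is regular up to every time for all but countably many $\eta$.*

The hypothesis on $\theta_0$ holds almost surely if, for instance, the initial biases have a joint density and are independent of the weights and the data.

SGD can amplify perturbations exponentially in time, so Theorem 2 may require a very large $R$. A small amount of gradient noise removes both this loss and the regularity assumption. Let $\Gamma=I$ and $0<\tau\le1$. In the *noisy runs*, independent $\mathcal N(0,\tau^2I)$ vectors are added to the initialization and to every update in (1). Independent $\mathcal N(0,\varepsilon^2\tau^2I)$ vectors are added in the same way in (4).

**Theorem 3.** *Let $\|\bar\theta\|\le B$. Suppose that with probability at least $1-p$ the noisy DFCN run has the following property: for all $t\le T$, $\eta\|G_t(\theta_t)\|\le B$ and every $x\in\mathcal X$ is $B$-admissible for $\theta_t$. Then for $R\ge\max\{N,1/\tau\}$ the two noisy runs can be coupled so that*

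$$\mathbb P\big(F(\psi_t;\cdot)=f(\theta_t;\cdot)\text{ on }\mathcal X\text{ for all }t\le T\big)\ge1-p-\frac{C(T+1)(N+B)}R.$$

Theorems 2 and 3 answer (P2). In Theorem 3, failure probability $p+\delta$ is reached with initial weights and inverse scale $1/\varepsilon$ polynomial in $N$, $T$, $B$, $1/\tau$ and $1/\delta$. Any property that the noisy DFCN run has with high probability, such as small test error at a given step, then holds for the eDCNN as well.

## 6 Performance of eDCNN in Learning

We give two answers to (P3). The first concerns feature learning. Let $x$ be uniform on $\{\pm1\}^d$ and $y=-x_ix_j$ for an unknown pair $i\ne j$. The neural tangent kernel needs order $d^2$ samples for this problem [18].

Glasgow [19, Theorem 3.1] proved the following. Take the bias-free network $p^{-1}\sum_{k\le p}a_k\sigma(w_k\cdot x)$ of suitable polylogarithmic width $p$, with the $w_k$ initialized uniformly on a sphere and $a_k=\pm\|w_k\|$. Train both layers by online minibatch SGD on the logistic loss. For every step size in a suitable interval, the population loss reaches $o(1)$ with probability $1-o(1)$ within $d\,\mathrm{polylog}(d)$ samples.

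**Corollary 2.** *There are an eDCNN for padded inputs with $d\,\mathrm{polylog}(d)$ parameters, a data-independent random initialization and a step size with the following property. For every pair $i\neq j$, online minibatch SGD reaches population logistic loss $o(1)$ on this problem with probability $1-o(1)$ within $d\,\mathrm{polylog}(d)$ samples.*

The second answer replaces ERM by SGD in the consistency theorem of [1]. Let $(x_t,y_t)_{t\ge0}$ be i.i.d. from a distribution $\rho$ on $[0,1]^d\times\mathbb R$. Put $\mathcal E(g)=\mathbb E(g(x)-y)^2$, and let $f_\rho$ be the regression function. Fix an equidistributed sequence $\omega_1,\omega_2,\dots$ on the unit sphere of $\mathbb R^{d+1}$.

For sample size $m\ge d+2$, take the eDCNN of Theorem 1 for raw inputs and one hidden layer of width $m$. It has $O(dm)$ parameters. Set

$$\Gamma=I,\qquad R=m^2,\qquad\eta=m^{-7/4}.$$

Let $\bar\theta$ have readout zero, and let $\omega_k$ be the weights and bias of its $k$-th hidden unit. Run (4) with the loss $\frac12(u-y)^2$ and the batches $\mathcal B_t=\{(x_t,y_t')\}$, $t<m$, where $y_t'$ is $y_t$ truncated to $[-\log m,\log m]$. The estimator is the single eDCNN

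$$f_m=F\Big(\frac1m\sum_{t<m}\psi_t;\ \cdot\Big).$$

**Theorem 4.** *For every $\rho$ with $\mathbb Ey^2<\infty$, we have $\mathcal E(f_m)\to\mathcal E(f_\rho)$ almost surely.*

This estimator takes a polynomial number of arithmetic operations, has polynomially bounded weights and needs no truncation of its output. Unlike Corollary 2, Theorem 4 uses a regime in which the simulated hidden layer moves little.

## 7 Conclusion

The comparison between eDCNN and DFCN extends from representation to training. With the cosine initialization, a one-channel network with three-tap filters follows the SGD trajectory of any DFCN, using the same samples, the same number of steps and a constant factor more parameters.

The results have limits. As in [1] and [3], the number of convolutional units is quadratic in the number of weights of the simulated layer. The theorems concern SGD and do not cover adaptive methods. Corollary 1 bounds conditioning and is not a lower bound on training time. We report no experiments.

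## Appendix: Proofs

**Proof of Proposition 1.** (i) Put $t_{m,\varphi}=1-2\cos\varphi\,z^m+z^{2m}$. Then

$$t_{2m,\varphi}=t_{m,\varphi/2}\;t_{m,\pi-\varphi/2}.$$

Starting from $t_{L,\pi/2}=1+z^{2L}$, this gives a binary tree whose leaves are the $c_j$. List the leaves from left to right. The product over each dyadic block of leaves is a trinomial of $\ell^1$ norm at most $4$. Every interval is a disjoint union of at most $2\log_2L$ dyadic blocks, and the norm is submultiplicative. This gives the bound $L^4$.

(ii) At the given point $P=(1-z^2)(1+z^{2L})$, and its derivative with respect to tap $k$ of the last filter is $z^k(1+z^{2L})$. Neither has a term of degree $3,\dots,L-1$.

For $j\le L$ the derivative is $z^kP/c_j$. The expansion of the Poisson kernel gives

$$\frac P{c_j}=(1+z^{2L})\Big(1+2\sum_{q\ge1}\cos(q\varphi_j)z^q\Big).$$

Since $1\le r-k\le L-1$, the coefficient of $z^r$ in $z^kP/c_j$ is $2\cos((r-k)\varphi_j)$.

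For $0<q<2L$ we have $\sum_j\cos(q\varphi_j)=\sin(q\pi)/\big(2\sin(q\pi/2L)\big)=0$. Therefore

$$\sum_j\cos(q\varphi_j)\cos(q'\varphi_j)=\tfrac L2\,\delta_{qq'}\qquad(1\le q,q'\le L-1).$$

Summing over the three taps gives $VV^T=I$. ∎

**Proof of Proposition 2.** Let $\Pi$ be the projection onto the chosen indices $a,\dots,a+N_0-1$. Put $P=\prod_jw_j$ and $p=\Pi P$. Consider a filter $w=w_j$ that is not counted by $\nu(\delta)$. Up to scaling, its columns are $q=\Pi(z^kP/w)$, $k=0,1,2$.

Both $wq$ and $z^kp$ are supported in $[a,a+N_0+1]$, and both agree with $z^kP$ on $[a+2,a+N_0-1]$. Hence

$$wq-z^kp\in\operatorname{span}\{z^a,z^{a+1},z^{a+N_0},z^{a+N_0+1}\}.$$

It follows that for every Laurent polynomial $v$ with exponents in $[-2m,2m]$, the product $vwq$ lies in

$$E=\operatorname{span}\{z^tp,\ z^{a+t},\ z^{a+N_0+t}:\ -2m\le t\le2m+2\}.$$

This space does not depend on $j$ or $k$, and its dimension is at most $12m+9$.

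Let $\hat w=w/\|w\|_1$, so that $\delta^2\le|\hat w|^2\le1$ on the unit circle. A rescaled Chebyshev polynomial gives a real polynomial $h$ of degree $m-1$ with

$$|1-uh(u)|\le2\Big(\frac{1-\delta}{1+\delta}\Big)^m\le2e^{-2\delta m}\qquad(\delta^2\le u\le1).$$

Take $v=h\big(\hat w(z)\hat w(1/z)\big)\hat w(1/z)/\|w\|_1$. Parseval's identity gives $\|q-vwq\|\le2e^{-2\delta m}\|q\|$. So $q$ is within this distance of $\Pi E$.

At most $3\nu(\delta)$ columns remain. Hence $\mathcal J$ is within Frobenius distance $2e^{-2\delta m}\|\mathcal J\|_F\le2\sqrt{N_0}e^{-2\delta m}s_1$ of a matrix of rank at most $3\nu(\delta)+12m+9$. ∎

**Proof of Corollary 1.** Take $m=\lfloor N_0/24\rfloor$.

(i) For $\delta=C_c\log N_0/N_0$ with $C_c$ large, the bound of Proposition 2 is smaller than $N_0^{-c}s_1$. Therefore $3\nu(\delta)+12m+9\ge N_0$, which gives the claim.

(ii) A real filter with a zero on the unit circle has equal outer taps or vanishes at $1$ or $-1$. This has probability zero. So there is $b\in(0,1)$ such that, with probability at least $1-1/(40\Lambda)$, a filter satisfies $\min_{|z|=1}|w|>3b$ and $\|w\|_1\le1/b$.

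By Chernoff's bound, at most $N_0/20$ filters fail this condition, except with probability $e^{-N_0/120}$. For small $c$, a displacement of norm $c\sqrt{N_0}$ moves at most $N_0/20$ filters by more than $b$ in $\ell^1$. All remaining filters have $\min|w|>2b$ and $\|w\|_1\le2/b$. Thus $\nu(b^2)\le N_0/10$ throughout the ball, and Proposition 2 applies with $\delta=b^2$. ∎

The two blocks are controlled by the following estimate.

**Lemma 4.** *Let $A_1,\dots,A_m$ be elements of a normed algebra such that all products of consecutive ones, including the empty product, have norm at most $H$. Let $\|\Delta_j\|\le\delta$ with $m\delta H\le1$. In the expansion of $\prod_j(A_j+\Delta_j)$, the terms containing at least $r$ of the $\Delta_j$ have total norm at most $3H(m\delta H)^r$.*

*Proof.* There are at most $m^k/k!$ terms containing exactly $k$ of the $\Delta_j$, and each has norm at most $H^{k+1}\delta^k$. Sum over $k\ge r$. ∎

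**Proof of Lemma 1.** Let $w_j$ and $b_j$ now denote the perturbed parameters. Put $P_j=w_1\cdots w_j$ and

$$\kappa_0=0,\qquad\kappa_j=w_j(1)\kappa_{j-1}+b_j=\sum_{k\le j}b_k\prod_{k<i\le j}w_i(1).$$

By Proposition 1(i) and Lemma 4, every product of consecutive filters among $w_1,\dots,w_L$ has $\ell^1$ norm at most $3L^4$ and differs from its base value by $O(\varepsilon)$. The choice of base biases then gives

$$\kappa_j=B_0+O(\varepsilon)\quad(1\le j<L),\qquad\kappa_L=\sqrt\varepsilon+O(\varepsilon).$$

The input has length $D=d+4L$. Call position $q$ of layer $j$ *interior* if $2j\le q\le D-1$. An interior unit reads only interior units of the previous layer. We claim that its preactivation is

$$[P_j\,g]_{q-2L}+\kappa_j\qquad(1\le j\le L).\tag{7}$$

This follows by induction on $j$. Indeed, for $j<L$ the quantity (7) is at least $B_0-3L^4R-O(\varepsilon)>0$, so the ReLU does not change it.

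The pooling layer reads the positions $q=2L+r$ of layer $L$ with $r\in\{kd,kd+1,kd+2\}$. These satisfy $d\le r\le L-1$ and are therefore interior. We have $P_L=1+z^{2L}+O(\varepsilon)$, and $g$ has degree less than $d$. So (7) equals $\sqrt\varepsilon+O(\varepsilon)>0$ at these positions.

With $P=P_Lw_{L+1}$, the $k$-th pooled preactivation is consequently

$$\sum_{i=0}^{d-1}[P]_{kd+2-i}\,g_i+w_{L+1}(1)\kappa_L+\lambda K+\varepsilon(\xi_\beta)_k.$$

Proposition 1(ii) and Lemma 4 give, for $3\le r\le L-1$,

$$[P]_r=\varepsilon A\sqrt{6L}\,(V\xi_w)_r+O(\varepsilon^2)=\lambda\alpha(V\xi_w)_r+O(\varepsilon^2).$$

The base value of $w_{L+1}(1)$ is zero, so $w_{L+1}(1)\kappa_L=O(\varepsilon^{3/2})$. Dividing by $\lambda$ gives the stated forms of $\widetilde W$ and $\tilde\beta$. Finally,

$$\|v\|_\infty\le(R^2+1)(R^{3/2}+1)\le R^6<K,$$

so the pooled preactivations are positive. ∎

**Proof of Lemma 2.** Call positions $j,\dots,j+n-1$ of layer $j$ its *core*. We show by induction that for $1\le j<M$ layer $j$ vanishes outside its core and equals $v+(K-j)\mathbf 1+O(\varepsilon)$ on its core.

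Divide the input by $\lambda$ and the last layer by $\mu$. Since $\lambda\le1\le\mu$, every filter then becomes $z+O(\varepsilon)$, and every bias has a perturbation $O(\varepsilon)$. If the previous layer vanishes outside its core, the new core preactivation is obtained from the old core by a tridiagonal matrix $I+O(\varepsilon)$, followed by the bias. By Lemma 4, the products of these matrices are $I+O(\varepsilon)$, uniformly in their number.

For $j<M$ the core entries are therefore at least $K-(M-1)-R^6-O(\varepsilon)>0$. The other preactivations are $-1+O(\varepsilon)<0$. This completes the induction.

In the last layer, the normalized preactivations outside the core are $-(R^6+1)+O(\varepsilon)<0$. On the core the constants cancel, since $K-(M-1)-(R^6+1)=0$. What remains is $Qv+e$ with $Q=I+O(\varepsilon)$ and $e=O(\varepsilon)$. ∎

**Proof of Theorem 1.** Raise each multiplier in $\Gamma$ to at least $R^{-4}$. This changes $\Gamma U\xi$ and $\Gamma U$ by at most $R^{-3}$. It is therefore enough to prove (2) with $R^{-3}$ in place of $R^{-2}$, for multipliers in $[R^{-4},R]$.

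*Padded inputs.* For $i=1,\dots,J$, use a cosine block with

$$(d,n,\alpha,\gamma)=(d_{i-1},d_i,\alpha_i,\gamma_i),$$

and let $L_i$ be its value of $L$. Follow it by a padding block with the same $\lambda$ and $K$. For $i<J$ this padding block has $M=2L_{i+1}$ and $\mu=1$. For $i=J$ it has $M=2$ and $\mu=\alpha_{J+1}/\varepsilon$. The input is padded with $2L_1$ zeros on each side, and the base readout is zero. These values define $\psi^\circ$, and $\|\psi^\circ\|\le R^C$.

Let $\xi_a$ be the part of $\xi$ that belongs to the $d_J$ central readout entries. Define $\Phi$ by

$$W_i=Q_i\widetilde W_i,\qquad\beta_i=Q_i\tilde\beta_i+e_i,\qquad a=\alpha_{J+1}\xi_a.$$

Let $U\xi$ consist of the vectors $\mathcal V_i\xi_{w,i}$, $\xi_{\beta,i}$ and $\xi_a$. These use disjoint groups of coordinates, so $UU^T=I$. Lemmas 1 and 2 give $\Phi=\Gamma U\xi+O(\sqrt\varepsilon)$. With Cauchy's estimate, this proves (2) once $C_0$ is large.

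Let $x$ be $R$-admissible for $\Phi(\xi)$. By induction on $i$, the $i$-th padding block outputs $(0^M,\mu h_i,0^M)$. The output of the network is $\varepsilon\xi_a\cdot(\alpha_{J+1}/\varepsilon)h_J=f(\Phi(\xi);x)$.

Now freeze both networks at this point. The central units of the last layer of the $i$-th padding block have the same states as the units of the $i$-th DFCN layer. All other units that affect the output have the fixed states found in Lemmas 1 and 2. The formulas of those lemmas were derived algebraically from these states, so they hold for the frozen networks at every $\xi$. The two frozen outputs are thus the same polynomial in $\xi$. Differentiating it gives the second identity in (3).

Since $L_i\le2(d_id_{i-1}+2)$, the number of parameters satisfies

$$N'\le\sum_{i=1}^J(12L_i+3+d_i)+d_J+12\le24N+63J.$$

*Raw inputs.* Carry out the construction for input dimension $d+2$, and put two stages in front of it. The first is a restricted layer with base filter $z$ and base bias $K=2L_1+R^6$. Its output is $v+K\mathbf 1$, where $v=(0,x,0)+O(\varepsilon)$ is affine in $x$. The second is a padding block with $M=2L_1$ and $\lambda=\mu=1$, whose last base bias is increased by $\sqrt\varepsilon$.

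The central preactivations of the last layer of this block are

$$g=(0,x,0)+\sqrt\varepsilon\,\mathbf 1+O(\varepsilon).$$

They are positive because $x\ge0$. The block therefore outputs $(0^{2L_1},g,0^{2L_1})$ with $\|g\|_\infty\le2$. Moreover $g=Ex+e_0$, where $E$ is within $O(\varepsilon)$ of the embedding $x\mapsto(0,x,0)$ and $e_0=O(\sqrt\varepsilon)$.

Replace $(W_1,\beta_1)$ by $(W_1E,\ \beta_1+W_1e_0)$, and delete from $U$ the rows that belong to the two extra columns of $W_1$. The preceding arguments then apply unchanged, and $N'\le CN$. ∎

**Proof of Theorem 2.** We show by induction on $t\le T$ that

$$\|\tilde\theta_t-\theta_t\|\le C_t/R,\qquad\|\xi_t\|\le C_t$$

for all large $R$, with $C_t$ independent of $R$. For $t=0$ this follows from (2) and $UU^T=I$.

Assume it for some $t<T$. For large $R$, every $x\in\mathcal X$ is $R$-admissible for $\tilde\theta_t$. By regularity, $G_t$ is Lipschitz near $\theta_t$. Hence (5) bounds $\|\xi_{t+1}\|$ independently of $R$, and subtracting (1) from (6) gives the first bound at time $t+1$.

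The theorem follows from (3), because $f$ is locally Lipschitz in $\theta$, uniformly on $\mathcal X$. ∎

**Proof of Lemma 3.** Fix $T$ and prescribe the frozen states of all units at all inputs of the first $T$ batches. There are finitely many prescriptions. For each of them, recursion (1) with frozen gradients gives iterates that are real-analytic in $\eta\in\mathbb R$ and equal $\theta_0$ at $\eta=0$.

Each frozen preactivation along these iterates is analytic in $\eta$ and nonzero at $\eta=0$. It therefore has countably many zeros. For every $\eta$, the true run coincides with one of the frozen runs. Take the union of the exceptional sets over all prescriptions and all $T$. ∎

**Proof of Theorem 3.** We may assume $R\ge8(T+1)B$, since the bound is otherwise trivial. Put $\delta=R^{-2}$, so that $\delta/\tau\le1/R$.

We first bound one transition. Let $X\sim\mathcal N(m,\tau^2I_{N'})$ with $\|m\|\le R/2$, and let $q$ be its density. By Markov's inequality, $\mathbb P(\|X\|>R)\le2\sqrt{N'}/R$. Define

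$$\Psi(\xi)=\xi+U^T(\Phi(\xi)-U\xi),$$

so that $U\Psi=\Phi$. On the ball of radius $R$, (2) gives $\|\Psi(\xi)-\xi\|\le\delta$ and $\|D\Psi-I\|\le\delta$. Hence $\Psi$ is injective there and $\det D\Psi\ge(1-\delta)^{N'}$. A change of variables gives

$$1-d_{TV}(\Psi(X),X)\ge\int_{\|\xi\|\le R}\min\big\{q(\xi),\ q(\Psi(\xi))\det D\Psi(\xi)\big\}\,d\xi.$$

On the ball, $q(\Psi(\xi))\ge q(\xi)\exp\big(-(\delta\|\xi-m\|+\delta^2/2)/\tau^2\big)$. Applying $U$ to both random vectors, we obtain

$$d_{TV}\big(\Phi(X),\ \mathcal N(Um,\tau^2I_N)\big)\le\frac{2\sqrt{N'}}R+\frac{\delta\sqrt{N'}}\tau+\frac{\delta^2}{2\tau^2}+N'\delta\le\frac{CN}R.\tag{8}$$

Now build the two runs step by step. Given the past, couple $\theta_t$ and $\Phi(\xi_t)$ maximally, and draw $\xi_t$ from its conditional law given $\Phi(\xi_t)$. Call time $t$ *successful* if $\Phi(\xi_t)=\theta_t$, $\|\xi_t\|\le R$, and the two assumed bounds hold at time $t$.

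Suppose that all times before $t$ are successful. Let $m_t$ and $\mu_t$ be the conditional means of $\xi_t$ and $\theta_t$, and let $\tau Z_s$ be the noise added to $\xi_s$. Equations (2) and (5) give

$$\|Um_t-\mu_t\|\le\delta(1+B),\qquad\|m_t\|\le(2T+1)B+\tau\sum_{s<t}\|Z_s\|.$$

By Markov's inequality, $\tau\sum_{s\le T}\|Z_s\|\le R/4$ except on one event of probability at most $4(T+1)\sqrt{N'}/R$. Outside this event, $\|m_t\|\le R/2$.

Two Gaussians with covariance $\tau^2I$ have total variation distance at most the distance of their means divided by $\tau$. So whenever $\|m_t\|\le R/2$, (8) shows that the conditional probability of $\Phi(\xi_t)\ne\theta_t$ or $\|\xi_t\|>R$ is at most $C(N+B)/R$.

Sum over $t\le T$, and add the probabilities of the exceptional noise event and of a violation of the assumed bounds. At a successful time, (3) shows that the two networks agree on $\mathcal X$. ∎

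**Proof of Corollary 2.** The run of [19] has the form (1) with $J=1$, $\alpha_1=1$, $\gamma_1=0$ and $\alpha_2=1/p$. Almost surely no initial preactivation vanishes on $\{\pm1\}^d$. By Lemma 3 and Fubini's theorem, we can choose a step size in the permitted interval for which the run is almost surely regular, for each of the finitely many pairs $(i,j)$.

By Theorem 2, for $R$ large enough in terms of $d$, the two networks differ by at most $1/d$ on $\{\pm1\}^d$ throughout the run, with probability at least $1-1/d$. The logistic loss is Lipschitz, and the eDCNN has $O(pd)$ parameters. ∎

**Proof of Theorem 4.** Here $\lesssim$ hides constants depending on $d$, and $m$ is large. Put $\Lambda=\log m$ and

$$H(x)=\big(\sigma(\omega_k\cdot(x,1))\big)_{k\le m},\qquad\|H(x)\|^2\le(d+1)m.$$

We compare the eDCNN with the linear recursion

$$a_0=0,\qquad a_{t+1}=a_t-\eta r_tH(x_t),\qquad r_t=a_t\cdot H(x_t)-y_t'.$$

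Let $\kappa=\eta(d+1)m=o(1)$. For $u\in\mathbb R^m$, put $r_t(u)=u\cdot H(x_t)-y_t'$. Expanding the square, as in the standard regret analysis [20], gives

$$\|a_{t+1}-u\|^2\le\|a_t-u\|^2-\eta(1-\kappa)r_t^2+\eta\,r_t(u)^2.\tag{9}$$

With $u=0$ this yields $\|a_t\|\le\Lambda m^{-3/8}$ and $\sup_x|a_t\cdot H(x)|\lesssim\Lambda m^{1/8}$ for $t\le m$.

*Step 1: the eDCNN follows the linear recursion.* Write $\tilde\theta_t=(\widetilde\Omega_t,\tilde a_t)$, where $\widetilde\Omega_t$ holds the hidden weights and biases, and let $\Omega$ have rows $\omega_k$. We prove by induction that

$$\|\widetilde\Omega_t-\Omega\|_F\le m^{-3/4},\qquad\|\tilde a_t-a_t\|\le m^{-1}\qquad(t\le m).\tag{10}$$

At $t=0$ this follows from (2). Assume (10) up to time $t$. At these times the hidden features differ from $H$ by $\lesssim m^{-3/4}$, and the residual is $\lesssim\Lambda m^{1/8}$. Hence:

- the gradient with respect to the hidden parameters has norm $\lesssim\Lambda^2m^{-1/4}$;
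- the gradient with respect to the readout differs from $(\tilde a_s\cdot H(x_s)-y_s')H(x_s)$ by $\lesssim\Lambda m^{-5/8}$;
- the whole gradient has norm $\lesssim\Lambda m^{5/8}$.

Every input is $R$-admissible because $J=1$. By (5), $\|\xi_{t+1}\|\le\sqrt m+1\le R$, so (6) applies. The terms involving $E_s$, together with the initial error, sum to $\lesssim m^{-2}$. Since $m\eta=m^{-3/4}$ and $\|I-\eta H(x_s)H(x_s)^T\|\le1$, we get

$$\|\widetilde\Omega_{t+1}-\Omega\|_F\lesssim\Lambda^2m^{-1},\qquad\|\tilde a_{t+1}-a_{t+1}\|\lesssim\Lambda m^{-11/8}.$$

This proves (10).

By (2), the value of $\Phi$ at the average of the $\xi_t$ is within $2R^{-2}$ of the average of the $\tilde\theta_t$. With $\bar a=m^{-1}\sum_{t<m}a_t$, (3) and (10) therefore give

$$\sup_x|f_m(x)-\bar a\cdot H(x)|\to0.\tag{11}$$

*Step 2: from online loss to risk.* Let $\mathcal E'$ be the risk with labels truncated at $\Lambda$. The variables $r_t^2-\mathcal E'(a_t\cdot H)$ are martingale differences of size $\lesssim\Lambda^2m^{1/4}$. By Azuma's inequality, their average exceeds a fixed $\zeta>0$ in absolute value with probability at most $2\exp(-c\zeta^2m^{1/2}/\Lambda^4)$. This is summable in $m$. The Borel–Cantelli lemma and convexity give

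$$\mathcal E'(\bar a\cdot H)\le\frac1m\sum_{t<m}r_t^2+o(1)\quad\text{almost surely}.\tag{12}$$

*Step 3: a comparator.* Fix $\zeta>0$. Shallow ReLU networks are dense in $C([0,1]^d)$ [21], and hence in $L^2(\rho_X)$. So there is a finite sum

$$g=\sum_ie_i\,\sigma(v_i\cdot(x,1)),\qquad\|v_i\|=1,\qquad\|g-f_\rho\|_{L^2(\rho_X)}\le\zeta.$$

Spread each coefficient $e_i$ evenly over those $\omega_k$, $k\le m$, that lie in a small fixed cap around $v_i$. By equidistribution, each cap contains a positive fraction of them. This gives $u\in\mathbb R^m$ with $\sup_x|u\cdot H-g|\le\zeta$ and $\|u\|^2\le C_g/m$, where $C_g$ does not depend on $m$. Summing (9),

$$\frac{1-\kappa}m\sum_{t<m}r_t^2\le\frac1m\sum_{t<m}r_t(u)^2+C_g\,m^{-1/4}.$$

Since $\mathbb Ey^2<\infty$, the strong law of large numbers, applied to $(|y_t|-\Lambda_0)_+^2$ for each integer $\Lambda_0$, gives $m^{-1}\sum_{t<m}(y_t-y_t')^2\to0$ almost surely. The strong law for $(g(x_t)-y_t)^2$ and the triangle inequality then give

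$$\limsup_{m\to\infty}\Big(\frac1m\sum_{t<m}r_t^2\Big)^{1/2}\le\mathcal E(f_\rho)^{1/2}+2\zeta\quad\text{almost surely}.$$

Finally, $|\mathcal E(h)^{1/2}-\mathcal E'(h)^{1/2}|\le\|y-y'\|_{L^2}\to0$, uniformly in $h$. Combine this with (11) and (12), and let $\zeta\to0$ along a sequence. We obtain $\limsup_m\mathcal E(f_m)\le\mathcal E(f_\rho)$ almost surely. Since $f_\rho$ minimizes $\mathcal E$, the theorem follows. ∎
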